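\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, booktabs}
\usepackage[round]{natbib}

\newcommand{\ATE}{\mathrm{ATE}}
\newcommand{\Binom}{\mathrm{Binom}}
\newcommand{\Geo}{\mathrm{Geo}}
\newcommand{\NB}{\mathrm{NB}}
\newcommand{\E}{\mathrm{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{An Exact McNemar Test for Every Value of the Average Treatment
Effect, With or Without Hidden Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend McNemar's exact test from the hypothesis of no effect to
every hypothesized value of the average treatment effect ($\ATE$) in
matched pairs with a binary outcome. The p-value is one tail
probability of a binomial plus a negative binomial variable. It is
valid at one-sided levels up to $0.1$, for every sample size, every
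pattern of individual effects, and every $\Gamma$ in Rosenbaum's
sensitivity model. It needs no maximization over potential outcomes
and no multiplicity correction, and on an explicit family of
populations its only slack is the outcome of a single pair. In a large
experiment the resulting exact interval is \emph{narrower} than the
textbook McNemar interval, whereas earlier exact intervals can be
twice as wide. When neither kind of discordant pair is too frequent,
no valid procedure improves on its limits at the scale of the standard
error, for any $\Gamma$. The proof rests on a new exact pivot for
independent trials with unequal success probabilities.
\end{abstract}

\section{Introduction}
A study of $S$ matched pairs with a binary outcome is usually
summarized by two numbers: the count $a$ of pairs in which only the
treated unit succeeds, and the count $b$ in which only the control
does. McNemar's test turns them into an exact test of no effect, and
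\citet{rosenbaum1987} showed how to keep it exact when hidden bias may
distort the odds of treatment by a factor $\Gamma$. Investigators also
want to know how large the effect is. A hypothesis about the $\ATE$
leaves the individual effects unspecified, and exact tests of such
hypotheses have been far less efficient than McNemar's.

There are two established approaches, both due to \citet{rigdon2015}.
The first maximizes a randomization p-value over the potential outcomes
compatible with the data. \citet{li2025} develop it for stratified
experiments, and \citet{zhang2026} makes it fast for pairs. The second
adds prediction limits for two attributable effects, with a Bonferroni
correction. \citet{wilson2026} solves this version analytically for
pairs, without assuming monotone effects, and extends it to
$\Gamma > 1$. In his example the exact interval is $2.1$ times as wide
as the sampling-based textbook interval. He traces the gap to the use
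of potential outcomes, the absence of monotonicity, and the Bonferroni
step. Concentration inequalities offer a third, typically more
conservative, route \citep{freidling2026}.

Other work suggests that the gap can be closed. \citet{fogarty2017} and
\citet{fogarty2020} give sensitivity analyses for the $\ATE$ that are
valid in large samples. \citet{sudijono2026} prove that in a randomized
experiment McNemar's test is valid in finite samples for the hypothesis
$\ATE \leq 0$, at levels up to $\tfrac12$. Their argument uses the
symmetry present when $\ATE = 0$ and $\Gamma = 1$, and it supplies
neither a confidence interval nor a sensitivity analysis.

This paper closes the gap with one formula. Let
$p = \Gamma/(1+\Gamma)$ and $q = 1-p$. Let $\Geo(\mu)$ be the geometric
law on $\{0,1,\ldots\}$ with mean $\mu$, and $\NB(r,\mu)$ the sum of
$r$ independent copies. For an integer $k$ define, with independent
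summands,
\begin{equation}\label{eqn:pvalue}
  P_k(a,b) :=
  \begin{cases}
    \Pr\{\Binom(k,p) + \NB(b+1,\Gamma) \geq a\} & k \geq 0, \\[2pt]
    \Pr\{\Binom(-k,q) + \NB(a,1/\Gamma) \leq b\} & k \leq 0.
  \end{cases}
\end{equation}
We prove the following.
\begin{enumerate}
  \item \textbf{A closed-form exact test of every value of the
    $\ATE$.} Rejecting $\ATE \leq k/(2S)$ when $P_k(a,b) \leq \alpha$
    has level $\alpha$ for all $S$, $k$, $\Gamma$ and
    $\alpha \leq 0.1$ (Theorem~\ref{thm:valid}). This is our main
    result. At $k=0$ it shows that Rosenbaum's sensitivity analysis for
    McNemar's test holds for the $\ATE$ in finite samples.
  \item \textbf{Tightness to within one pair.} On a family of
    populations realizing every $\ATE$ in $[-\tfrac12,\tfrac12]$,
    evaluating the p-value at $(a+1,b-1)$ raises the rejection
    probability to at least $\alpha$ (Proposition~\ref{prop:tight}).
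  \item \textbf{Confidence limits that cannot be improved.} If the
    limiting fractions $a/S$ and $b/S$ lie in $(0,p)$ and $(0,q)$, no
    valid lower limit asymptotically dominates ours
    (Theorem~\ref{thm:optimal}). In Wilson's example the large-sample
    half-width falls from $0.0339$ to $0.0147$, below the textbook
    $0.0163$, and the sensitivity value rises from $1.03$ to $1.60$.
\end{enumerate}

Our main tool, Lemma~\ref{lem:pivot}, borrows a device from the proof
of Gaffke's conjecture by \citet{vlassis2026}: compare a product law
with laws carried by chains of sets, inserting one variable at a time.
Their theorem concerns variables that each obey the same bound on the
mean, whereas a hypothesis about the $\ATE$ constrains only a total.
Our lemma accommodates unequal means and represents the product law
exactly. We do not use their theorem.

Notation is fixed in \S\ref{sec:setting}. We construct the pivot in
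\S\ref{sec:pivot} and prove validity in \S\ref{sec:valid}. Confidence
limits and their optimality occupy \S\ref{sec:ate}, consequences for
observational studies \S\ref{sec:sensitivity}, and limitations
\S\ref{sec:discussion}.

\section{Setting, target, and the test}\label{sec:setting}
Unit $i \in \{1,2\}$ of pair $s$ has fixed potential outcomes
$r_{Tsi}, r_{Csi} \in \{0,1\}$, with no interference between units. We
call the collection of all potential outcomes a \emph{table}. One unit
of each pair is treated, independently across pairs. The probability
that it is unit~1 is unknown, may vary with $s$, and lies in $[q,p]$.
This is the $\Gamma$-model, and $\Gamma=1$ is a randomized experiment.

The treated-minus-control difference in pair $s$ equals
$d_{s1} = r_{Ts1} - r_{Cs2}$ if unit~1 is treated and
$d_{s2} = r_{Ts2} - r_{Cs1}$ otherwise. Call a difference of $1$ a
\emph{win} and a difference of $-1$ a \emph{loss}, so that $a$ counts
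wins and $b$ counts losses. The target is the integer
\begin{displaymath}
  K := 2S \cdot \ATE = \sum_{s,i} (r_{Tsi} - r_{Csi})
     = \sum_s (d_{s1} + d_{s2}).
\end{displaymath}
Because $d_{s1}$ and $d_{s2}$ involve different potential outcomes,
every combination of values can occur. Table~\ref{tbl:types} names the
six types of pair.

\begin{table}[ht]
\centering
\caption{Types of pair, by their two potential differences.}
\label{tbl:types}
\begin{tabular}{lcccccc}
\toprule
Type & tied & swing & up & down & sure win & sure loss \\
\midrule
Differences & $0,0$ & $1,-1$ & $1,0$ & $0,-1$ & $1,1$ & $-1,-1$ \\
Contribution to $K$ & $0$ & $0$ & $1$ & $-1$ & $2$ & $-2$ \\
\bottomrule
\end{tabular}
\end{table}

\paragraph{A race with a head start.}
Toss a coin that lands heads with probability $p$. At $k=0$ both lines
of~(\ref{eqn:pvalue}) give the chance that $a$ heads appear before
$b+1$ tails. Hence
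\begin{equation}\label{eqn:mcnemar}
  P_0(a,b) = \Pr\{\Binom(a+b,p) \geq a\},
\end{equation}
which is Rosenbaum's bound on McNemar's p-value. For $k>0$ the race is
preceded by $k$ tosses in which only heads count, as if they came from
$k$ up pairs. For $k<0$ it is preceded by $|k|$ tosses in which only
tails count. It is immediate from~(\ref{eqn:pvalue}) that $P_k(a,b)$ is
nonincreasing in $a$ and nondecreasing in $b$, $k$ and $\Gamma$.

\paragraph{Example.}
We use the data of \citet{wilson2026} throughout: $S=1000$, $a=70$,
$b=30$, with $100$ double successes and $800$ double failures. In an
experiment, the hypothesis $\ATE \leq 0.02$ has $k=40$ and p-value
$\Pr\{\Binom(40,\tfrac12) + \NB(31,1) \geq 70\}$. The concordant pairs
enter only through the conversion from $\ATE$ to $k$.

\section{An exact pivot}\label{sec:pivot}
We use two standard facts. A sum of independent Bernoulli and geometric
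variables has a log-concave, hence unimodal, mass function supported on
an interval. Its distribution function and its tail function are
log-concave as well \citep{keilson1971}. We interpret $\Geo(0)$ and
$\NB(0,\mu)$ as zero.

Consider $n$ independent trials. Trial $i$ succeeds with probability
$\pi_i \in (0,1)$ and carries a weight $\mu_i \geq 0$ such that
\begin{displaymath}
  \nu_i := \pi_i - (1-\pi_i)\mu_i \geq 0.
\end{displaymath}
Fix $\mu_0 \geq \max_i \mu_i$. Take independent auxiliary variables
$B_i \sim \mathrm{Bernoulli}(\nu_i)$ for $i \geq 1$ and
$G_i \sim \Geo(\mu_i)$ for $i \geq 0$. For a set $C$ of trials, thought
of as the failures, put
\begin{displaymath}
  R_C := \sum_{i=1}^n B_i + \sum_{i \in C} G_i - (n - |C|), \qquad
  u(C) := \Pr\{R_C \geq 1\}, \qquad
  \bar u(C) := \Pr\{R_C + G_0 \geq 0\}.
\end{displaymath}

\begin{lemma}[Exact pivot]\label{lem:pivot}
The random set $F$ of failed trials can be coupled with a variable $V$,
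uniform on $(0,1)$, so that $u(F) \leq V \leq \bar u(F)$.
\end{lemma}

Thus $\bar u(F)$ and $1-u(F)$ are valid p-values for the two tails. The
lemma is useful here because a successful trial with $\nu_i=0$ affects
$R_F$ only through the total number of successes. We never need to know
how many such trials there are.

\begin{proof}
A variable $G \sim \Geo(\mu)$ has
$\Pr\{G \geq j\} = (1+\mu)\Pr\{G=j\}$ for $j \geq 0$. For $i \in C$ we
have $R_C = R_{C \setminus i} + 1 + G_i$, so conditioning on
$R_{C \setminus i}$ gives
\begin{equation}\label{eqn:increment}
  u(C) - u(C \setminus i) = (1+\mu_i) \Pr\{R_C = 1\}.
\end{equation}
Also $u(\emptyset)=0$. An ordering $\sigma$ of the trials, with initial
segments $\emptyset = C_0 \subset \cdots \subset C_n$, therefore
defines a probability law
\begin{displaymath}
  m_\sigma(C_j) := u_{j+1} - u_j, \qquad
  \text{where } u_j := u(C_j) \text{ and } u_{n+1} := 1.
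\end{displaymath}
We claim that the law of $F$ is a mixture of the laws $m_\sigma$.

The lemma follows from the claim. Draw $\sigma$ from the mixture and
$V$ independently, and let $F=C_j$ when $u_j \leq V < u_{j+1}$. If
$C_{j+1} = C_j \cup \{i\}$, then
$u_{j+1} = \Pr\{R_{C_j} + G_i \geq 0\} \leq \bar u(C_j)$. For $j=n$ we
have $\bar u(C_n)=1$.

We prove the claim by induction on $n$, the case $n=0$ being trivial.
Fix an ordering $\sigma$ of $n$ trials, and add a new trial with
parameters $\pi,\mu,\nu$ and auxiliary variables $B,G$. It suffices to
insert the new trial into $\sigma$ at a random position so that, under
the resulting mixture, the old failures have law $m_\sigma$ and the new
trial fails independently with probability $1-\pi$.

\emph{Choice of position.} Write $R_j = R_{C_j}$ in the old system, and
set
\begin{displaymath}
  d_j := \Pr\{R_j = 1\}, \qquad c_j := \Pr\{R_j + B + G = 1\}, \qquad
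  \lambda_j := (1-\pi)\, d_j / c_j,
\end{displaymath}
with $\lambda_j := 0$ if $d_j=0$. Since $1-\nu = (1-\pi)(1+\mu)$, we
have $\Pr\{B+G=0\} = 1-\pi$. Hence $\lambda_j \in [0,1]$. Also
$\lambda_0=0$.

The $\lambda_j$ are nondecreasing. To see this, let $f$ be the mass
function of $R_j$, and let $i$ be the $(j+1)$st trial in $\sigma$.
Log-concavity gives $f(1-x-y)f(1) \leq f(1-x)f(1-y)$ for integers
$x,y \geq 0$. Averaging over $x = B+G$ and $y = 1+G_i$ yields
$c_{j+1} d_j \leq c_j d_{j+1}$. If $d_j>0$ then $f(0)>0$, because the
support of $R_j$ is an interval with nonpositive minimum. Then
$d_{j+1}>0$ too, and $\lambda_j \leq \lambda_{j+1}$ follows. If $d_j=0$
there is nothing to prove.

We can therefore choose $J \in \{0,\ldots,n\}$ with
$\Pr\{J<j\} = \lambda_j$ for $j \leq n$. Insert the new trial after the
first $J$ old ones. Writing $C_j^+$ for $C_j$ together with the new
trial, the initial segments become
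$C_0, \ldots, C_J, C_J^+, \ldots, C_n^+$. In the enlarged system, $u$
takes at $C_j$ and $C_j^+$ the values
\begin{displaymath}
  v_j := \Pr\{R_j + B \geq 2\} = u_j - (1-\nu) d_j, \qquad
  w_j := \Pr\{R_j + B + G \geq 1\} = v_j + (1+\mu) c_j,
\end{displaymath}
the last equality by~(\ref{eqn:increment}).

\emph{The old failures.} For $j \geq 1$, the first segment containing
$C_j$ is $C_j$ if $J \geq j$ and $C_j^+$ otherwise. So the set drawn
contains $C_j$ with probability
\begin{displaymath}
  1 - v_j - \lambda_j (w_j - v_j)
  = 1 - v_j - (1-\pi)(1+\mu) d_j = 1 - u_j.
\end{displaymath}
Hence the old failures have law $m_\sigma$.

\emph{The new trial.} The set $C_j^+$ is a segment exactly when
$J \leq j$. For $j<n$, with $i$ as above, two applications
of~(\ref{eqn:increment}) show that its probability is
\begin{displaymath}
  \lambda_{j+1}(w_{j+1} - w_j)
  = \lambda_{j+1} (1+\mu_i) c_{j+1}
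  = (1-\pi)(1+\mu_i) d_{j+1}
  = (1-\pi)\, m_\sigma(C_j).
\end{displaymath}
Since $R_n \geq 0$, the probability of $C_n^+$ is
$1-w_n = \Pr\{R_n + B + G = 0\} = (1-\pi)\, m_\sigma(C_n)$. The new
trial thus fails independently with probability $1-\pi$.
\end{proof}

Call a table \emph{basic} if it has no sure wins, no sure losses, and
not both up and down pairs. It then has $|K|$ up or down pairs,
according to the sign of $K$, and any number of swing pairs. Call the
bias \emph{extreme} if each pair with two distinct differences shows
the larger with probability $p$. This is automatic when $\Gamma=1$.

\begin{proposition}[Tightness]\label{prop:tight}
For a basic table under extreme bias and every $\alpha \in (0,1)$,
\begin{displaymath}
  \Pr\{P_K(a,b) \leq \alpha\} \;\leq\; \alpha \;\leq\;
  \Pr\{P_K(a+1,b-1) \leq \alpha\}.
\end{displaymath}
\end{proposition}

\begin{proof}
Ignore the tied pairs. If $K \geq 0$, count a win as a success. A swing
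pair is a trial with $(\pi,\mu,\nu) = (p,\Gamma,0)$, and an up pair is
one with $(p,0,p)$. Given $F$, the variable $R_F$ is distributed as
$\Binom(K,p) + \NB(b,\Gamma) - a$. With $\mu_0=\Gamma$,
Lemma~\ref{lem:pivot} reads $P_K(a+1,b-1) \leq V \leq P_K(a,b)$.

If $K<0$, count a loss as a success. A swing pair has parameters
$(q,1/\Gamma,0)$ and a down pair has $(q,0,q)$, so $R_F$ is distributed
as $\Binom(-K,q) + \NB(a,1/\Gamma) - b$. With $\mu_0 = 1/\Gamma$ the
same two bounds hold for $1-V$.
\end{proof}

On these tables, a test that credited the treatment with one more win
and one fewer loss would already spend the whole of $\alpha$, whatever
the number of swing pairs.

\section{Validity for every table}\label{sec:valid}
A general table differs from a basic one through its sure pairs and
through up and down pairs that cancel in $K$. We show that neither
feature can make the test exceed its level. The first step is to place
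the rejection region beyond the mode of the reference distribution.

\begin{lemma}[Modes and tails]\label{lem:mode}
Let $Y$ be a sum of independent Bernoulli and geometric variables, with
mass function $f$, and let $n$ be an integer.
\begin{enumerate}
  \item[(i)] If $n > \E Y$, then $f(n+1) \leq f(n)$.
  \item[(ii)] If $Y = \Binom(k,p) + \NB(r,\Gamma)$ with $r \geq 1$, and
    $\Pr\{Y \geq n\} \leq 0.1$, then $n > \E Y + \Gamma + 1$.
  \item[(iii)] If the geometric summands have a common mean
    $\mu \leq 1$, and $f(n) < f(n-1)$, then $\Pr\{Y \leq n\} > 0.2$.
\end{enumerate}
\end{lemma}

Part (i) is a variant of the rule of \citet{darroch1964}.

\begin{proof}
Let $\nu_i$ and $\mu_j$ be the Bernoulli and geometric means.
Differentiating the generating function of $Y$ gives
\begin{equation}\label{eqn:sizebias}
  n f(n) = \sum_i \nu_i f_i(n-1) + \sum_j \mu_j g_j(n-1),
\end{equation}
where $f_i$ is the mass function with the $i$th Bernoulli summand
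omitted, and $g_j$ is that with an extra $\Geo(\mu_j)$ added.

(i) Suppose $f(n+1) > f(n)$. If $f(n)=0$, then $n$ lies below the
support and $n \leq \E Y$. Otherwise, $f$ is nondecreasing up to $n+1$,
so $g_j(n-1) \leq f(n)$. Since
$f(x) = (1-\nu_i) f_i(x) + \nu_i f_i(x-1)$, the function $f_i$
increases strictly from $n-1$ to $n$ or from $n$ to $n+1$. Unimodality
gives $f_i(n-1) \leq f_i(n)$, and so $f_i(n-1) \leq f(n)$.
Now~(\ref{eqn:sizebias}) yields $n \leq \E Y$.

(ii) Let $\Lambda$ be the linear interpolation of
$-\log \Pr\{Y \geq x\}$ between the integers $x \geq 0$. It is convex
and increasing. The $\Geo(\Gamma)$ summand forces
$\Pr\{Y \geq x+1\} \geq p \Pr\{Y \geq x\}$, so the slope of $\Lambda$
is at most $\log(1+1/\Gamma) \leq \log 2$.

Let $X$ have survival function $e^{-\Lambda}$. Then $\lfloor X \rfloor$
is distributed as $Y$. Given $\lfloor X \rfloor$, the fractional part
of $X$ has density proportional to $e^{-hx}$ on $[0,1]$ for some
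$h \leq \log 2$, so its mean is at least $1/\log 2 - 1 > 0.4$. Thus
$\E X > \E Y + 0.4$. As $\Lambda(X)$ is standard exponential, Jensen's
inequality gives $\Lambda(\E X) \leq 1$. Therefore
\begin{displaymath}
  \Lambda(\E Y + \Gamma + 1)
  \leq 1 + (\Gamma + 0.6) \log(1 + 1/\Gamma)
  \leq 1 + \frac{\Gamma + 0.6}{\sqrt{\Gamma(\Gamma+1)}}
  \leq 2.2 < \log 10,
\end{displaymath}
using $\Gamma \geq 1$. This proves (ii).

(iii) Remove one geometric summand from $Y$, if there is one. Call the
result $Y^\circ$, with mass function $f^\circ$, and define $f_i^\circ$
as above. The function $f$ is a mixture of right shifts of $f^\circ$,
and likewise of each $f_i^\circ$. Since $f(n)<f(n-1)$, each of these
decreases strictly at some step ending at or before $n$. By
unimodality $f_i^\circ(n) \leq f_i^\circ(n-1)$, whence
$f^\circ(n) \leq f_i^\circ(n-1)$. If a geometric summand was removed,
then also $f^\circ(n) = (1+\mu) f(n) - \mu f(n-1) \leq f(n-1)$.

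Apply~(\ref{eqn:sizebias}) to $Y^\circ$, for which every $g_j$ equals
$f$. We get $n f^\circ(n) \geq (\E Y^\circ) f^\circ(n)$. If
$f^\circ(n)=0$, then $n$ lies above the support of $Y^\circ$. In either
case $n \geq \E Y^\circ \geq \E Y - 1$.

Let $H$ be the distribution function of $Y$. Because $H(Y)$ is
stochastically at least uniform, $\E \log H(Y) \geq -1$. Jensen's
inequality, applied to the concave linear interpolation of $\log H$,
gives $H(n+1) \geq 1/e$. Finally $f(n+1) \leq f(n) \leq H(n)/2$, so
$H(n) \geq 2/(3e) > 0.2$.
\end{proof}

Lemma~\ref{lem:pivot} will produce p-values that depend on an
unobserved count $h$. For $0 \leq h \leq b$ and $k \geq 0$ in the first
line, and $0 \leq h \leq a$ and $k \leq 0$ in the second, define
\begin{align*}
  W_h &:= \Binom(k,p) + \NB(b+1-h,\Gamma) + \NB(h,\Gamma-1) + h, \\
  W_h' &:= \Binom(-k,q) + \NB(a-h,1/\Gamma) + \Binom(h,1/\Gamma).
\end{align*}
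The variables $W_0$ and $W_0'$ are those in~(\ref{eqn:pvalue}).

\begin{lemma}[Comparison in the tail]\label{lem:compare}
Suppose $P_k(a,b) \leq 0.1$. Then each of the following is at most
$P_k(a,b)$:
\begin{enumerate}
  \item[(i)] $\Pr\{W_h \geq a\}$ if $k \geq 0$, and
    $\Pr\{W_h' \leq b\}$ if $k \leq 0$;
  \item[(ii)] $P_k(a-1,b-1)$, if $a,b \geq 1$;
  \item[(iii)] $P_{k-2}(a-1,b)$, if $k \geq 2$ and $a \geq 1$;
  \item[(iv)] $P_{k+2}(a,b-1)$, if $k \leq -2$ and $b \geq 1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write generating functions $\E z^Y$ in terms of $t=z-1$. A Bernoulli
variable with mean $\nu$ contributes the factor $1+\nu t$, and
$\Geo(\mu)$ contributes $1/(1-\mu t)$.

\emph{The case $k \geq 0$.} All the $W_h$ have mean
$M = kp + (b+1)\Gamma$, and Lemma~\ref{lem:mode}(ii) gives
\begin{equation}\label{eqn:far}
  a - 2 > M + \Gamma - 1.
\end{equation}
The generating functions $\phi_h$ of $W_h$ satisfy
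\begin{displaymath}
  \phi_{h+1} = \phi_h \, \frac{(1-\Gamma t)(1+t)}{1-(\Gamma-1)t}
             = \phi_h - \Gamma t^2 \, \frac{\phi_h}{1-(\Gamma-1)t}.
\end{displaymath}
The probability $\Pr\{W_h \geq a\}$ is the coefficient of $z^{a-1}$ in
$(\phi_h-1)/t$. Hence
\begin{displaymath}
  \Pr\{W_h \geq a\} - \Pr\{W_{h+1} \geq a\}
  = \Gamma \,[\, g(a-2) - g(a-1) \,],
\end{displaymath}
where $g$ is the mass function of $W_h + \Geo(\Gamma-1)$. That variable
has mean $M+\Gamma-1$, so the difference is nonnegative
by~(\ref{eqn:far}) and Lemma~\ref{lem:mode}(i). This proves (i).
Dropping the summand $\NB(1,\Gamma-1)$ from $W_1$ proves (ii).

For (iii), let $f$ be the mass function of
$\Binom(k-2,p) + \NB(b+1,\Gamma)$. Conditioning on the two omitted
Bernoulli variables,
\begin{displaymath}
  P_k(a,b) - P_{k-2}(a-1,b) = p^2 f(a-2) - q^2 f(a-1).
\end{displaymath}
This is nonnegative by~(\ref{eqn:far}), Lemma~\ref{lem:mode}(i) and
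$p \geq q$.

\emph{The case $k \leq 0$.} The generating functions of $W_h'$ satisfy
$\phi_{h+1} = \phi_h (1 - t^2/\Gamma^2)$, and $\Pr\{W_h' \leq b\}$ is
the coefficient of $z^b$ in $-\phi_h/t$. Hence
\begin{displaymath}
  \Pr\{W_h' \leq b\} - \Pr\{W_{h+1}' \leq b\}
  = \Gamma^{-2} \,[\, \Pr\{W_h' = b\} - \Pr\{W_h' = b-1\} \,].
\end{displaymath}
By Lemma~\ref{lem:mode}(iii) this is nonnegative whenever
$\Pr\{W_h' \leq b\} \leq 0.1$, so (i) follows by induction on $h$.
Replacing the summand $\Binom(1,1/\Gamma)$ of $W_1'$ by $1$ proves
(ii).

For (iv), let $f$ and $H$ be the mass and distribution functions of
$\Binom(-k-2,q) + \NB(a,1/\Gamma)$. Then
\begin{displaymath}
  P_k(a,b) - P_{k+2}(a,b-1) = p^2 f(b) - q^2 f(b-1),
\end{displaymath}
so it suffices to show $f(b) \geq f(b-1)$. If this failed, then since
$1-q^2 \geq \tfrac34$ and $p^2 \geq \tfrac14$,
Lemma~\ref{lem:mode}(iii) would give the contradiction
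\begin{displaymath}
  P_k(a,b) = H(b-2) + (1-q^2) f(b-1) + p^2 f(b)
  \geq \tfrac12 H(b) > 0.1. \qedhere
\end{displaymath}
\end{proof}

\begin{theorem}[Finite-sample validity]\label{thm:valid}
Let $\Gamma \geq 1$ and $0 < \alpha \leq 0.1$. For every $S$, every
table with $K \leq k$, and all assignment probabilities allowed by the
$\Gamma$-model,
\begin{displaymath}
  \Pr\{P_k(a,b) \leq \alpha\} \leq \alpha.
\end{displaymath}
\end{theorem}

\begin{proof}
By monotonicity in $k$ we may take $k=K$. Raising an observed
difference cannot increase the p-value, so we may also assume extreme
bias. We describe a group of pairs by its contribution to $(a,b)$.

\emph{Step 1: remove the sure pairs.} Make the following replacements
for as long as any is possible.
\begin{itemize}
  \item A sure win and a sure loss contribute $(1,1)$. Delete both.
  \item A sure win and a down pair contribute $(1,0)$ with probability
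    $p$, and otherwise $(1,1)$. Replace them by an up pair.
  \item A sure loss and an up pair contribute $(1,1)$ with probability
    $p$, and otherwise $(0,1)$. Replace them by a down pair.
\end{itemize}
Each replacement preserves $K$, and its only effect is to turn a
contribution $(1,1)$ into $(0,0)$. By Lemma~\ref{lem:compare}(ii), a
rejection remains a rejection.

If sure wins are left, there are no down pairs or sure losses, so $K$
is at least twice the number of sure wins. Delete them one at a time,
lowering $K$ by $2$ and $a$ by $1$. By Lemma~\ref{lem:compare}(iii),
rejection of the old true value implies rejection of the new one.
Remove leftover sure losses likewise, using
Lemma~\ref{lem:compare}(iv). It thus suffices to treat tables without
sure pairs.

\emph{Step 2: cancel up pairs against down pairs.} Form as many blocks
as possible, each of one up pair and one down pair. This leaves $K$ up
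pairs if $K \geq 0$, and $-K$ down pairs otherwise. A block contributes
\begin{displaymath}
  (1,0),\ (0,0),\ (1,1),\ (0,1) \quad \text{with probabilities} \quad
  p^2,\ pq,\ pq,\ q^2.
\end{displaymath}
Define a \emph{hybrid} to contribute $(1,1)$ with probability
$1/\Gamma$ and $(1,0)$ otherwise. The law of a block is the mixture of
a tied pair, a swing pair and a hybrid, with weights $pq$, $q$ and
$p^2$. Condition on the component selected for each block. We are left
with a basic table having the same $K$, together with some independent
hybrids. If $\Gamma=1$, a hybrid is the constant $(1,1)$ and may be
deleted as in Step~1, after which Proposition~\ref{prop:tight} applies.
So let $\Gamma>1$.

\emph{Step 3: apply the pivot.} Give the basic pairs, and $\mu_0$, the
parameters used in Proposition~\ref{prop:tight}.

If $K \geq 0$, let a hybrid succeed when it contributes $(1,0)$, with
$(\pi,\mu,\nu) = (1-1/\Gamma,\, \Gamma-1,\, 0)$. If $h$ hybrids fail,
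there are $a-h$ successes and $b-h$ failed swing pairs. Hence
$\bar u(F) = \Pr\{W_h \geq a\}$. By Lemmas~\ref{lem:pivot}
and~\ref{lem:compare}(i), $P_K(a,b) \leq \alpha$ implies
$V \leq \alpha$.

If $K<0$, let a hybrid succeed when it contributes $(1,1)$, with
$(\pi,\mu,\nu) = (1/\Gamma,\, 0,\, 1/\Gamma)$. If there are $h$ hybrids
in all, there are $b$ successes and $a-h$ failed swing pairs. Hence
$1-u(F) = \Pr\{W_h' \leq b\}$. By the same two lemmas,
$P_K(a,b) \leq \alpha$ implies $1-V \leq \alpha$.

In both cases rejection has probability at most $\alpha$.
\end{proof}

Some restriction on $\alpha$ is needed. With $\Gamma=1$, one sure win
and one sure loss give $P_0 = \tfrac34$ with certainty. The range
$\alpha \leq 0.1$ covers two-sided confidence levels of $80\%$ and
above.

\section{Confidence sets for the ATE}\label{sec:ate}
For $\alpha \leq 0.1$ define
\begin{displaymath}
  L(a,b) := \min\{k \in \mathbb{Z} : P_k(a,b) > \alpha\}, \qquad
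  U(a,b) := -L(b,a).
\end{displaymath}
Theorem~\ref{thm:valid} gives $\Pr\{L > K\} \leq \alpha$. Exchanging
the labels of success and failure negates $K$ and swaps $a$ with $b$,
so $\Pr\{U < K\} \leq \alpha$ too. Hence $[L/(2S),\, U/(2S)]$ covers
the $\ATE$ with probability at least $1-2\alpha$.

Only $|k| \leq 2S$ is relevant, so bisection finds each endpoint in
$O(\log S)$ evaluations of~(\ref{eqn:pvalue}). Each evaluation sums at
most $S+1$ products of a negative binomial mass and a binomial tail.
The usual recurrences do this in $O(S)$ arithmetic operations.

\paragraph{Large-sample approximation and optimality.}
To describe typical large data sets, let the observed (treated,
control) outcomes of the $S$ pairs be independent draws with cell
probabilities $\theta_{jl}$. Thus $\theta_{10}$ is the chance of a win
and $\theta_{01}$ that of a loss. Call this law $Q_S$. It serves only
to compare procedures. A lower limit is \emph{valid} if it exceeds $K$
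with probability at most $\alpha$ for every table and every bias in the
$\Gamma$-model. Put
\begin{displaymath}
  \hat K := \frac{a}{p} - \frac{b}{q}, \qquad
  \hat\sigma^2 := \frac{1}{pq} \min\Bigl(\frac{a}{p}, \frac{b}{q}\Bigr)
    + \frac{1}{\Gamma} \max(\hat K, 0) + \Gamma \max(-\hat K, 0).
\end{displaymath}

\begin{theorem}[No valid limit dominates]\label{thm:optimal}
Fix $\Gamma \geq 1$ and $0<\alpha \leq 0.1$, and let
$\theta_{10}, \theta_{01} > 0$.
\begin{enumerate}
  \item[(i)] Under $Q_S$,
    $L = \hat K - z_{1-\alpha} \hat\sigma + o_P(\sqrt S)$.
  \item[(ii)] Suppose also $\theta_{10} < p$ and $\theta_{01} < q$. Let
    $L'$ be any valid lower limit computed from the observed outcomes,
    possibly with randomization. If $L' \geq L - o_P(\sqrt S)$ under
    $Q_S$, then $L' = L + o_P(\sqrt S)$ under $Q_S$.
\end{enumerate}
\end{theorem}

Under the conditions of (ii), a valid procedure can neither shift the
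center $\hat K$ upward by a multiple of $\sqrt S$ nor shrink
$\hat\sigma$ by a constant factor.

\begin{proof}
(i) Let $\sigma^2>0$ be the almost sure limit of $\hat\sigma^2/S$. Fix
$x$ and take $k = \lfloor \hat K - x\sqrt S \rfloor$. If $k \geq 0$,
then given the data
\begin{displaymath}
  a - \E W_0 = p(\hat K - k) - \Gamma, \qquad
  \mathrm{Var}\, W_0
  = p^2 \Bigl( \frac{k}{\Gamma} + \frac{b+1}{pq^2} \Bigr).
\end{displaymath}
If $k \leq 0$, then
\begin{displaymath}
  \E W_0' - b = q(\hat K - k), \qquad
  \mathrm{Var}\, W_0'
  = q^2 \Bigl( \Gamma |k| + \frac{a}{p^2 q} \Bigr).
\end{displaymath}
In either case the bracket is $S\sigma^2 + o(S)$. The central limit
theorem gives $P_k(a,b) \to 1 - \Phi(x/\sigma)$ almost surely, and (i)
follows from monotonicity in $k$.

(ii) We construct random basic tables whose data resemble $Q_S$. Put
\begin{displaymath}
  \kappa := \frac{\theta_{10}}{p} - \frac{\theta_{01}}{q}, \qquad
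  \rho := \frac{\min(\theta_{10}/p,\ \theta_{01}/q)}{1 - |\kappa|}.
\end{displaymath}
The hypotheses give $|\kappa|<1$ and $0<\rho<1$. Fix $x$ and let
$K_x = \lfloor \kappa S + x \sqrt S \rfloor$. Choose $|K_x|$ pairs
uniformly at random to be up or down, according to the sign of $K_x$.
Independently make each other pair a swing with probability $\rho$, and
tied otherwise. Realize each zero potential difference independently as
a double success or a double failure, in the ratio
$\theta_{11} : \theta_{00}$. Let $Q_{S,x}$ be the law of the outcomes
under extreme bias. Every table drawn has $K=K_x$, so
$Q_{S,x}\{L' > K_x\} \leq \alpha$.

The laws $Q_{S,x}$ and $Q_S$ are mutually contiguous. Indeed, they
agree conditionally on $(a,b)$. Under $Q_S$ that vector is trinomial.
Under $Q_{S,x}$ it is a trinomial vector, with $S-|K_x|$ trials and
positive cell probabilities $\rho p$, $\rho q$, $1-\rho$, plus an
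independent binomial in one coordinate. Both means are
$S(\theta_{10},\theta_{01}) + O(\sqrt S)$, and both laws obey a local
central limit theorem with nonsingular covariance. For each $C$, the
likelihood ratio is therefore eventually bounded away from $0$ and
$\infty$ within distance $C\sqrt S$ of $S(\theta_{10},\theta_{01})$.
Both laws concentrate on that region as $C \to \infty$, which proves
contiguity.

Under $Q_{S,x}$, a swing pair adds to $\hat K$ a term of mean $0$ and
variance $1/(pq)$. An up pair adds mean $1$ and variance $1/\Gamma$,
and a down pair adds mean $-1$ and variance $\Gamma$. So
$(\hat K - K_x)/\sqrt S$ tends in law to $N(0,\sigma^2)$. By (i) and
contiguity, for $\delta>0$,
\begin{displaymath}
  Q_{S,x}\{L > K_x + \delta \sqrt S\}
  \to 1 - \Phi(z_{1-\alpha} + \delta/\sigma).
\end{displaymath}
Contiguity also gives $Q_{S,x}\{L' < L - \delta\sqrt S\} \to 0$. Hence
\begin{displaymath}
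  \alpha \geq Q_{S,x}\{L' > K_x\}
  \geq Q_{S,x}\{L > K_x + \delta\sqrt S\}
     + Q_{S,x}\{L \leq K_x < L'\} - o(1).
\end{displaymath}
Letting $S \to \infty$ and then $\delta \to 0$ shows that
$\{L \leq K_x < L'\}$ has vanishing probability under $Q_{S,x}$, and so
under $Q_S$.

Finally, $(L - \kappa S)/\sqrt S$ is tight under $Q_S$. Outside an
event of arbitrarily small probability,
$L' - L > \varepsilon \sqrt S$ forces $L \leq K_x < L'$ for some $x$ in
a fixed finite grid of spacing $\varepsilon/2$. Thus
$Q_S\{L' - L > \varepsilon\sqrt S\} \to 0$ for every $\varepsilon>0$.
\end{proof}

\paragraph{Comparison with the textbook interval.}
Let $\Gamma=1$ and $\Delta = |a-b|$. Our interval and the textbook
interval are both centered, to first order, at $(a-b)/S$. Their
half-widths are respectively
\begin{equation}\label{eqn:widths}
  \frac{z_{1-\alpha}}{S} \sqrt{2\min(a,b) + \frac{\Delta}{2}}
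  \qquad \text{and} \qquad
  \frac{z_{1-\alpha}}{S} \sqrt{2\min(a,b) + \frac{\Delta(S-\Delta)}{S}}.
\end{equation}
The first is smaller whenever $0 < \Delta < S/2$. Swing pairs produce
wins and losses in about equal numbers, so an excess of wins must come
from pairs of smaller variance. \citet{robins1988} and
\citet{aronow2014} found analogous large-sample gains in unpaired
experiments.

\paragraph{Very large effects.}
A table with $|K|>S$ has at least $|K|-S$ sure pairs of the
corresponding sign. Delete that many and apply
Theorem~\ref{thm:valid} to the rest. This shows that for
$S < |k| \leq 2S$ we may replace $\Binom(|k|,\cdot)$
in~(\ref{eqn:pvalue}) by $|k| - S + \Binom(2S-|k|,\cdot)$, which keeps
the p-value monotone in $k$. The calculation in
Theorem~\ref{thm:optimal}(i) then replaces $\Delta/2$
in~(\ref{eqn:widths}) by $\min(\Delta, S-\Delta)/2$. With this
refinement the first half-width never exceeds the second.

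\paragraph{Example, continued.}
Table~\ref{tbl:widths} compares large-sample half-widths. The entry for
\citet{zhang2026} is our own normal approximation. It uses the largest
variance of $a-b$ over compatible tables, which here is
$a + b + (S-a-b)/4 = 325$. Maximizing over tables charges a quarter for
each concordant pair, while the corresponding quantity
in~(\ref{eqn:widths}) is $80$. The ratio grows without bound as
discordant pairs become rare.

\begin{table}[ht]
\centering
\caption{Large-sample half-widths of $90\%$ intervals for the $\ATE$ in
the example, at $\Gamma=1$, without continuity corrections.}
\label{tbl:widths}
\begin{tabular}{lccc}
\toprule
Method & Finite-sample coverage & Allows $\Gamma>1$ & Half-width \\
\midrule
\citet{wilson2026} & yes & yes & $0.0339$ \\
\citet{zhang2026} & yes & no & $0.0297$ \\
Textbook McNemar & no & no & $0.0163$ \\
Inversion of~(\ref{eqn:pvalue}) & yes & yes & $0.0147$ \\
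\bottomrule
\end{tabular}
\end{table}

\section{Sensitivity analysis}\label{sec:sensitivity}
\paragraph{The sensitivity value.}
By~(\ref{eqn:mcnemar}), our test of $\ATE \leq 0$ coincides with the
conventional sensitivity analysis for McNemar's test. A sensitivity
value obtained from that exact test, at a one-sided level up to $0.1$,
therefore applies unchanged to the average effect, however
heterogeneous the individual effects may be.

\paragraph{Design sensitivity.}
Let $\theta_{10} > \theta_{01} > 0$. Under $Q_S$, the p-value $P_0$
tends to zero whenever $\Gamma < \theta_{10}/\theta_{01}$. For
$\Gamma \geq \theta_{10}/\theta_{01}$, the law $Q_S$ arises within the
$\Gamma$-model from tables of swing and tied pairs, so no valid test
has power above $\alpha$. Our design sensitivity is thus
$\theta_{10}/\theta_{01}$, the largest possible. The large-sample test
of \citet{fogarty2020} has the same threshold. The exact analysis of
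\citet{wilson2026}, which works through attributable effects, reaches
it under monotonicity and otherwise stops at the ratio of the marginal
success rates.

\paragraph{Example, continued.}
At $\Gamma=1$ we have $P_0 \approx 3.9 \times 10^{-5}$. This p-value
reaches $0.05$ at $\Gamma \approx 1.60$, while Wilson's $90\%$ interval
reaches zero at $\Gamma \approx 1.03$. At $\Gamma=1.25$,
Theorem~\ref{thm:optimal}(i) gives the approximate $90\%$ interval
$[0.015,\, 0.067]$, against his $[-0.029,\, 0.111]$. The estimated
design sensitivity is $70/30 \approx 2.33$, against his $1.31$.

\section{Discussion}\label{sec:discussion}
Exact inference about the $\ATE$ in matched pairs need not be much
harder or less precise than McNemar's test. A head start of $k$ tosses
converts that test into one for $\ATE \leq k/(2S)$. The guarantee holds
in finite samples, under hidden bias, and without monotonicity. The
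proof of validity uses only the three values of the within-pair
difference. It therefore applies to any outcome scored within pairs as
a win, tie or loss, with $K/(2S)$ the net proportion of wins over both
assignments.

Three limitations remain. The threshold $\alpha \leq 0.1$ comes from
Lemma~\ref{lem:mode}, and we have not found the largest permissible
level. The lower limit is always valid, but we prove it unimprovable
only when $\theta_{10}<p$ and $\theta_{01}<q$, with the roles of the
two probabilities reversed for the upper limit, and only among
procedures that do not use covariates. Finally, we do not know whether
an analogous pivot exists for matched sets with several controls.

\end{document}
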